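# A Short Proof of Strict Properness for the VCG Scoring Mechanism

Claude

*Autonomous unpublished manuscript*

**Abstract.** The VCG scoring mechanism of York, Dahleh and Parkes pays community members for their beliefs about who will repay a loan, and lends according to a weighted average of the reports. Their two main theorems on this mechanism give strict interim incentives when beliefs have full support and no weight is too large. We prove both by one short argument. The loss from a misreport is bounded below by a continuous non-negative function, and we evaluate this function at a single profile, where the misreport exactly reverses the ranking of the borrowers. Under full support, we obtain strict properness for a profit threshold $c\in(0,1)$ whenever all weights are at most $\min(c,1-c)$. With no threshold and fewer loans than borrowers, we obtain strict properness up to equal-shift misreports whenever all weights are at most $1/2$. The original theorems require these inequalities to be strict, and we show that our bounds cannot be relaxed.

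## 1 Introduction

A lender who serves people without credit histories often knows less about them than their neighbors do. Paying the neighbors for this knowledge is delicate. Repayment is observed only for those who get a loan, so a report helps to determine which of its own predictions will be tested.

York, Dahleh and Parkes [2021] address this with the *VCG scoring mechanism*. Each recommender receives a fixed reward for every repaid loan and is charged a Vickrey-Clarke-Groves (VCG) payment. Truthful reporting is weakly optimal for the usual reason. Their main theorems on the mechanism (Theorems 5 and 6 of their paper) concern when it is *strictly* optimal, in expectation over the beliefs of others. Each is proved by constructing a region of belief profiles and following the possible allocations case by case.

In this paper, we replace both constructions with one inequality and one profile. We prove the following.

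1. Suppose that beliefs have full support. With a profit threshold $c\in(0,1)$ and weights at most $\min(c,1-c)$, the mechanism is strictly proper. With $c=0$, constrained liquidity and weights at most $1/2$, it is strictly proper up to equal-shift misreports (Theorem 1). This contains both theorems of York et al. and adds the boundary cases.
2. In either setting, the conclusion fails for every prior if some weight exceeds the bound (Theorem 2).

The idea is to let the other recommenders cancel the *midpoint* of the true belief and the misreport. The true and reported aggregate beliefs are then mirror images, so the borrowers who look best are in fact the worst. The proof is self-contained, and it derives weak incentive compatibility along the way. York et al. also study a truncated Winkler mechanism, which we do not revisit.

Section 2 fixes the model. Section 3 defines the mechanism, gives the proof and compares it with the original. Section 4 concludes, and the Appendix proves Theorem 2.

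### 1.1 Related Work

*Scoring rules* reward a forecast once the outcome is known, and strict properness corresponds to strict convexity of the truthful expected score [Gneiting and Raftery, 2007]. Frongillo and Kash [2012] develop this convex view for scoring rules and mechanisms together. When forecasts guide a decision, Chen et al. [2011] show that a strictly proper *decision market* must randomize with full support. In the work of York et al., uncertainty about the other reports takes the place of this randomization. The model, the mechanism and the theorems that we reprove are theirs, as is the device of choosing others' beliefs to tie all borrowers at one level. Wüthrich et al. [2023] study a related model in which recommenders have a stake in the decision.

For *VCG mechanisms* [Vickrey, 1961; Clarke, 1971; Groves, 1973], it is standard that a misreport costs the agent exactly the welfare that it destroys. Apt and Estévez-Fernández [2007] use this to study when truthful reporting is necessary, constructing valuations of others that punish a given misreport. In one dimension, punishing a misreport with a price between the true and reported values is the familiar reasoning behind the method of Becker, DeGroot and Marschak [1964]. Our profile is a multidimensional form of that price.

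The closest analytic argument that we know concerns *perturbed optimizers*. Berthet et al. [2020] show that an expected maximum of linear functions is strictly convex, for noise with a positive density on all of $\mathbb R^d$, by ruling out equality in the convexity inequality. We follow the same pattern. Here the perturbation comes from the beliefs of others, which are bounded and need not have a density, so the location of the strict inequality matters.

## 2 Preliminaries

There are recommenders $N=\{1,\dots,n\}$ and borrowers $M=\{1,\dots,m\}$. Recommender $i$ believes that borrower $q$ will repay with probability $p_{iq}$. She has type $p_i\in[0,1]^m$ and submits a report $\hat p_i\in[0,1]^m$. The lender has weights $w_i>0$ that sum to one, a *profit threshold* $c\in[0,1)$, and funds for $K$ loans, where $1\le K\le m$.

Recommender $i$ regards the types $p_{-i}$ of the others as drawn from a distribution $\mathcal D_{-i}$. Beliefs have *full support* if, for each $i$, every nonempty relatively open subset of $[0,1]^{(n-1)m}$ has positive probability under $\mathcal D_{-i}$. We assume neither independence nor a density.

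Let $U_i(p_i,\hat p_i,p_{-i})$ be the expected net payment to $i$, under her belief $p_i$, when she reports $\hat p_i$ and the others report $p_{-i}$. Her *regret* from this report is
$$
\rho(p_{-i})=U_i(p_i,p_i,p_{-i})-U_i(p_i,\hat p_i,p_{-i}).
$$
We use three incentive properties, each required for all $i$ and $p_i$.

- *Weak ex post incentive compatibility* (weak EPIC): $\rho(p_{-i})\ge0$ for all $\hat p_i$ and $p_{-i}$.
- *Strict interim incentive compatibility* (strict IIC, or strict properness): $\mathbb E_{\mathcal D_{-i}}[\rho]>0$ for all $\hat p_i\ne p_i$.
- *Strict IIC up to equal-shift misreports*: $\mathbb E_{\mathcal D_{-i}}[\rho]\ge 0$ for all $\hat p_i$, with strict inequality unless all coordinates of $p_i-\hat p_i$ are equal.

## 3 Strict Incentives in the VCG Scoring Mechanism

### 3.1 The VCG Scoring Mechanism

A positive threshold is enforced through a set $R$ of $K$ fictitious *reserve borrowers*, each valued at $c$ by a fictitious recommender. If $c=0$, then $R=\emptyset$. Put $L=M\cup R$. Reports $\hat p$ determine the vector $B(\hat p)\in[0,1]^L$ of *aggregate beliefs*, with
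$$
B_q(\hat p)=\sum_{j\in N}w_j\hat p_{jq}\quad(q\in M),\qquad B_q(\hat p)=c\quad(q\in R).
$$
For $y\in\mathbb R^L$ and $S\subseteq L$, write
$$
y(S)=\sum_{q\in S}y_q,\qquad F(y)=\max_{S\subseteq L,\ |S|\le K}y(S).
$$
As a maximum of finitely many linear functions, $F$ is continuous and satisfies $F(y+y')\le F(y)+F(y')$. For non-negative $y$, it is the sum of the $K$ largest entries.

**Definition 1 (VCG scoring mechanism; York et al., 2021).** Given reports $\hat p$, the mechanism operates as follows.

- *Allocation:* choose a set $S$ attaining $F(B(\hat p))$, breaking ties by any measurable rule, and lend to $S\cap M$.
- *Immediate payment:* recommender $i$ pays $h_i(\hat p_{-i})-\hat v_{-i}(S)$, where
$$
\hat v_{-i}(S)=\sum_{q\in S\cap M}\sum_{j\ne i}w_j\hat p_{jq}+c\,|S\cap R|,
\qquad h_i(\hat p_{-i})=\max_{|S'|\le K}\hat v_{-i}(S').
$$
- *Outcome-contingent payment:* recommender $i$ receives $w_i$ for each loan that is repaid.

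Recommender $i$ expects to receive $\sum_{q\in S\cap M}w_ip_{iq}$ from repayments. Subtracting her immediate payment gives
$$
U_i(p_i,\hat p_i,p_{-i})=y(S)-h_i(p_{-i}),\qquad\text{where } y=B(p_i,p_{-i}), \tag{1}
$$
and $S$ is the set chosen at reports $(\hat p_i,p_{-i})$.

### 3.2 Strict Properness

**Theorem 1.** *The VCG scoring mechanism is weak EPIC. If beliefs have full support, then the following also hold.*

*(a) For $c=0$, $K<m$ and $\max_i w_i\le 1/2$, it is strict IIC up to equal-shift misreports.*

*(b) For $0<c<1$, $K\le m$ and $\max_i w_i\le\min(c,1-c)$, it is strict IIC.*

*Proof.* Fix $i$, $p_i$ and $\hat p_i$. For a profile $p_{-i}$, let $y=B(p_i,p_{-i})$ and $\hat y=B(\hat p_i,p_{-i})$, and let $S$ be the set chosen when $i$ reports $\hat p_i$. By (1), the regret is $F(y)-y(S)$. Since $\hat y(S)=F(\hat y)$,
$$
\rho(p_{-i})=F(y)+F(\hat y)-(y+\hat y)(S)\ \ge\ \underbrace{F(y)+F(\hat y)-F(y+\hat y)}_{g(p_{-i})}\ \ge\ 0. \tag{2}
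$$
This proves weak EPIC. The function $g$ is continuous and non-negative. By full support, $\mathbb E[\rho]\ge\mathbb E[g]>0$ as soon as $g$ is positive at one profile.

Put $\lambda=1/2$ in (a) and $\lambda=c$ in (b), so that $w_i\le\lambda\le1-w_i$. Give every $j\ne i$ the belief
$$
p^*_{jq}=\frac{\lambda-w_i(p_{iq}+\hat p_{iq})/2}{1-w_i}\qquad(q\in M).
$$
The numerator lies in $[\lambda-w_i,\lambda]\subseteq[0,1-w_i]$, so this is a valid profile. At this profile,
$$
y=\lambda\mathbf 1+d,\qquad \hat y=\lambda\mathbf 1-d,
$$
where $d_q=w_i(p_{iq}-\hat p_{iq})/2$ on $M$ and $d_q=0$ on $R$. The vectors $y$, $\hat y$ and $y+\hat y=2\lambda\mathbf 1$ are non-negative, so $F$ sums their $K$ largest entries. The multiples of $\lambda$ cancel, leaving
$$
g(p^*_{-i})=\max_{|T|=K}d(T)-\min_{|T|=K}d(T). \tag{3}
$$

If (3) is zero, then all $K$-subsets of $L$ have the same sum. Since $1\le K<|L|$, any two elements of $L$ can be completed to $K$-subsets by the same $K-1$ other elements, and so $d$ is constant. In (a), this says that all coordinates of $p_i-\hat p_i$ are equal. In (b), the constant is zero because $d$ vanishes on $R\ne\emptyset$, and hence $\hat p_i=p_i$. For every other report, $g(p^*_{-i})>0$. $\blacksquare$

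The proof uses only that $h_i$ is independent of $i$'s report. Scaling all payments by a common $\alpha>0$ multiplies the regret by $\alpha$, and a rebate that depends only on others' reports leaves it unchanged. Theorem 1 therefore also holds after these modifications, which York et al. use to obtain strong ex post individual rationality.

### 3.3 Tightness of the Weight Conditions

The weight bounds were used only to place $p^*_{-i}$ in the type space. They are also necessary.

**Theorem 2.** *For any distribution on beliefs, the following hold.*

*(a) If $c=0$, $K<m$ and $\max_i w_i>1/2$, the mechanism is not strict IIC up to equal-shift misreports.*

*(b) If $0<c<1$ and $\max_i w_i>\min(c,1-c)$, the mechanism is not strict IIC.*

The proof is in the Appendix. Under full support, equal weights thus give strict properness at a threshold $c\in(0,1)$ exactly when $n\ge1/\min(c,1-c)$. For example, two recommenders suffice at $c=1/2$, whereas the original theorem needs three.

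### 3.4 Relation to York et al.'s Proof

Theorems 5 and 6 of York et al. are parts (a) and (b) of Theorem 1 with strict inequalities on the weights. Their proofs start from a profile at which the *true* aggregate beliefs are tied. Regret is zero there, so they move each borrower to one side of the tie, using intervals fitted to the size of the misreport. They must then determine what is allocated throughout the resulting region. This takes three cases in their Theorem 5. Their Theorem 6 uses a separate construction for each direction of misreport, with a further split for over-reporting.

Two changes remove this work. First, the bound (2) does not involve the chosen allocation. It is continuous even though the regret is not, so one point replaces the region and tie-breaking plays no role. Second, placing the tie at the midpoint makes that point explicit and treats all borrowers and both directions of misreport at once. The two theorems then differ only in whether a reserve coordinate forces the constant vector $d$ to be zero.

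## 4 Conclusion

Under full support and the stated weight bounds, strict incentives in the VCG scoring mechanism follow from the subadditivity of the welfare function $F$, tested at one profile. The bounds that make this profile feasible are exactly those under which the conclusions hold. The argument does not give a useful lower bound on expected regret without further assumptions on the prior. Such a bound would be needed to compare these incentives with the cost of learning about borrowers.

## Appendix

### Proof of Theorem 2

Let $i$ have the largest weight. The others contribute between $0$ and $1-w_i$ to the aggregate belief on each borrower in $M$. In each case we give a type and a misreport whose regret is zero for every $p_{-i}$.

(a) Fix $T\subset M$ with $|T|=K$, and let $p_i$ be its indicator vector. Take $\hat p_i=(1-\epsilon)p_i$, with $\epsilon\in(0,1)$ so small that $w_i(1-\epsilon)>1-w_i$. This is not an equal shift, because $1\le K<m$. Under either report, the aggregate beliefs on $T$ are positive and exceed all those outside $T$. Both reports therefore select $T$, and the regret is zero by (1).

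(b) Suppose first that $w_i>1-c$. Take $p_i=\mathbf 0$ and $\hat p_i=\epsilon\mathbf 1$, with $\epsilon\in(0,1)$ so small that $w_i\epsilon+1-w_i<c$. Under either report, every aggregate belief on $M$ is below $c$. Both reports therefore select $R$, and the regret is zero.

Otherwise, $w_i>c$. Take $p_i=\mathbf 1$ and $\hat p_i=(1-\epsilon)\mathbf 1$, with $\epsilon\in(0,1)$ so small that $w_i(1-\epsilon)>c$. Under either report, every aggregate belief on $M$ exceeds $c$, so every optimal set is a $K$-subset of $M$. The misreport lowers the sum over each such set by the same amount $Kw_i\epsilon$. The two reports therefore have the same optimal sets, and the regret is zero by (1). $\blacksquare$
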